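\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\kNN}{\mbox{$k$-NN}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newenvironment{proof}{\par\noindent\textbf{Proof:}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Consistency of pot-pot classification\\ by a counting argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pot-pot plot represents each observation by its estimated potentials with respect to two classes. Pokotylo and Mosler state that separating this plot by $k$-nearest neighbors (\kNN) or by the $\alpha$-procedure is strongly Bayes consistent. We give an elementary proof of the \kNN{} theorem for the Gaussian kernel, covering all densities and all $k_n\to\infty$ with $k_n/n\to0$. Up to a negligible error, $n$ observations can produce only $e^{o(n)}$ transformations, so a union bound removes the dependence between the plotted points. Some restriction on the kernel is unavoidable: we show that the theorem is false for general continuous regular kernels. The $\alpha$-procedure is proved consistent for every regular kernel, with no assumption on ties between the posterior probabilities. Both proofs cover the bandwidth range and the grid search of the original procedure.
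\end{abstract}

{\bf Key words:} Pot-pot plot, strong Bayes consistency, nearest neighbors, $\alpha$-procedure, metric entropy.

{\bf Mathematics Subject Classification:} 62H30, 62G07, 62G20

\section{Introduction}

Many classifiers work in two stages: the data are first mapped to a space of low dimension and then separated there. If one training sample serves both stages, the mapped points are no longer independent, and the classical consistency theorems do not apply to them.

Pot-pot classification, introduced by Pokotylo and Mosler (2019), is of this kind. The estimated \textit{potential} of a class is its kernel density estimate weighted by its share of the sample, and each point is mapped to its pair of potentials. Theorems 5.1 and 5.2 of that paper assert strong Bayes consistency when the resulting plot is separated by \kNN{} or by the $\alpha$-procedure of Lange et al.\ (2014).

The arguments given there are brief, but each has a gap. The first applies Theorem 11.1 of Devroye et al.\ (1996), which concerns an independent sample from a fixed distribution. The position of a plotted point, however, depends on the whole sample, including its own label. The second supposes that the diagonal eventually minimizes the empirical risk, which need not hold when the classes overlap.

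In this paper we prove consistency directly. Our proofs take more space than those two arguments, but they are complete and invoke no earlier consistency theorem. We know of no other complete proofs. The results are:
\begin{itemize}
\item With the Gaussian kernel, which is the one the method uses, the \kNN{} theorem holds for all densities. The bandwidth matrices and $k$ may depend on the data, and the classes may be scaled separately.
\item For general continuous regular kernels the \kNN{} theorem is false, so it cannot be proved in its stated generality.
\item The $\alpha$-procedure is consistent for every regular kernel when the bandwidth is prescribed or found on a grid. The hypothesis that the posterior probabilities almost never tie is not needed.
\end{itemize}

Section \ref{sec:plot} fixes the setting, and Section \ref{sec:pot} derives three properties of estimated potentials. The two theorems are proved in Section \ref{sec:cons}. Section \ref{sec:kernel} contains the counterexample, and Section \ref{sec:concl} lists what remains open.

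\section{The pot-pot plot}\label{sec:plot}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ in $\IR^d\times\{1,2\}$. Class $j$ has prior probability $\pi_j>0$ and distribution $P_j$, and it contains $n_j$ of the $n$ training points. The $P_j$ are continuous, by which we mean that they have densities $f_j$. Put $\phi_j=\pi_jf_j$ and $\phi=(\phi_1,\phi_2)$. The distribution $\mu$ of $X$ has density $f=\phi_1+\phi_2$, and the posterior probabilities are $p_j=\phi_j/f$.

Let $L(g)$ be the error probability of a classifier $g$, given the training data. If $g^*$ is the Bayes classifier and $L^*$ its risk, then
\begin{equation}\label{eq:excess}
L(g)-L^*=\int_{\{g\ne g^*\}}|p_1-p_2|\,d\mu .
\end{equation}
Classifiers $g_n$ are \textit{strongly Bayes consistent} if $L(g_n)\to L^*$ almost surely (a.s.).

A probability density $K$ is a \textit{regular kernel} if it is bounded away from zero on a ball $B$ around the origin and $\int\sup_{x+B}K\,dx<\infty$. It is then bounded and vanishes at infinity. With $K_H(u)=(\det H)^{-1/2}K(H^{-1/2}u)$, the estimated potentials are
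\begin{equation}\label{eq:pot}
\hat\phi_j(x)=\frac1n\sum_{i\le n:\,Y_i=j}K_{H_j}(x-X_i),\qquad \hat\phi=(\hat\phi_1,\hat\phi_2).
\end{equation}
The \textit{pot-pot plot} consists of the points $\hat\phi(X_i)$ with their labels, and a new point $x$ is classified at $\hat\phi(x)$.

Fix $0<a<1/d$ and a sequence $b_n\to0$. Let $\cH_n$ be the set of symmetric matrices with eigenvalues in $[n^{-2a},b_n^2]$. We assume that a.s.\ $H_1,H_2\in\cH_n$ for large $n$. Pokotylo and Mosler define their sequence of classifiers by taking $H_1=H_2=h^2I$ and searching for $h$ in
\begin{equation}\label{eq:window}
\bigl[h^*n^{(\epsilon-1)/d},\ h^*n^{(\delta-1)/d}\bigr],\qquad 0<\epsilon\le\delta<1 .
\end{equation}
This meets our assumption. So does $H_j=h_j^2\hat\Sigma_j$ with $h_j$ in \eqref{eq:window}, if $\hat\Sigma_j$ converges a.s.\ to a positive definite matrix. We consider two settings.
\begin{itemize}
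\item \textit{Gaussian setting:} $K$ is the standard normal density, and $H_1,H_2$ depend on the data in any way.
\item \textit{Grid setting:} $K$ is any regular kernel, and $H_1,H_2$ are selected in any way from a nonrandom set $\cH_n'\subset\cH_n$ of at most $n^C$ matrices.
\end{itemize}
Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $\partial$ is the derivative in the first coordinate.

In the Gaussian setting the derivatives of $K_H(u)$ in $(u,H)$ up to order three are bounded by $n^C$ on $\IR^d\times\cH_n$. As $\cH_n$ is convex and bounded, here too we can fix a grid $\cH_n'\subset\cH_n$ of size at most $n^C$, such that each $H\in\cH_n$ has an $H'\in\cH_n'$ with
\begin{equation}\label{eq:grid}
\sup|K_H-K_{H'}|\le1/n,\qquad\sup|\partial^2K_H-\partial^2K_{H'}|\le1/n .
\end{equation}

An event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-r})$ for every $r$. All such bounds below are uniform over the grid. By the Borel--Cantelli lemma, the events then a.s.\ hold on the whole grid for all large $n$.

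We use the inequality of McDiarmid (1989): if $Z$ is a function of $n$ independent variables and changes by at most $\kappa$ when one of them is replaced, then
\begin{equation}\label{eq:mcd}
P(Z>EZ+t)\le\exp\bigl(-2t^2/(n\kappa^2)\bigr),\qquad t>0 .
\end{equation}

\section{Properties of the estimated potentials}\label{sec:pot}

We show that $\hat\phi$ converges, that it has few essentially different versions, and that its values are spread out.

\begin{lemma}[Convergence]\label{lem:conv}
In both settings, a.s.\ $\hat\phi\to\phi$ in $\mu$-measure.
\end{lemma}

\begin{proof}
Fix $H_j=H\in\cH_n'$ and let $Z=\|\hat\phi_j-K_H*\phi_j\|_2$. Since $\|K_H\|_2^2\le Cn^{ad}$, we have $EZ^2\le Cn^{ad-1}\to0$, and \eqref{eq:mcd} applies with $n\kappa^2=Cn^{ad-1}$. Thus for each $\varepsilon>0$, $Z\le\varepsilon$ w.o.p. Further, $K_H*\phi_j\to\phi_j$ in $L^1$ uniformly on $\cH_n$, because $b_n\to0$. Together with \eqref{eq:grid} in the Gaussian setting, this gives convergence in Lebesgue measure, hence in $\mu$-measure.
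\end{proof}

Put $W_n=[-\log n,\log n]^d$ and $\tau=n^{-\log n}$. Note that $n^C\tau^c\to0$ for all $c,C>0$. A \textit{potential map} is any map of the form \eqref{eq:pot}, built with the Gaussian kernel from some $n$ labelled points and some $H_1,H_2\in\cH_n$. We count these maps by the method of Kolmogorov and Tikhomirov (1959) for analytic functions; see Ghosal and van der Vaart (2001) for related bounds on normal mixtures.

\begin{lemma}[Counting]\label{lem:count}
There is a nonrandom set $\cT_n$ of $e^{o(n)}$ potential maps such that every potential map is within $\tau$ of one of them, uniformly on $W_n$.
\end{lemma}

\begin{proof}
Cover $W_n$ by $O(n^{ad}\log^dn)$ cubes of side $n^{-a}$. Each coordinate of a potential map is an entire function of modulus at most $(2\pi)^{-d/2}n^{ad}\exp(n^{2a}|\mathrm{Im}\,x|^2/2)$. Expand it at the center $x_0$ of a cube in powers of $n^a(x-x_0)$. By Cauchy's estimate all coefficients have modulus at most $n$, and on the cube each variable has modulus at most $1/2$.

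Let $M=\lceil\log^3n\rceil$. For each cube, record the coefficients whose exponents are all below $M$, rounded to multiples of $2^{-M}$. Two maps with the same record differ on $W_n$ by at most $Cn2^{-M}\le\tau$. The logarithm of the number of records is $O(M^{d+1}n^{ad}\log^dn)=o(n)$. Keep one map for each record that occurs.
\end{proof}

The third property says that a kernel sum rarely takes prescribed values. Fix positive constants $\beta,v,C_1,C_2,\dots$ and a sequence $\omega_n\to0$. A function $\psi:\IR^d\to[-1,1]$ is a \textit{bump} if
\[
\psi(u)\ge\beta\ \text{ for }|u|\le\beta n^{-a},\qquad|\psi(u)|\le\omega_n\ \text{ for }|u|\ge\omega_n .
\]
A family $\cE$ of subsets of $\mathbb Z\times\IR^d$ is \textit{sparse} if, for every $m$ and all $x_1,\dots,x_m$, at most $C_mn^v$ vectors $s\in\{-n,\dots,n\}^m$ have all pairs $(s_l,x_l)$ in a common member of $\cE$. For \kNN{} we need only the family whose single member is $\{-1,0\}\times\IR^d$.

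\begin{lemma}[Spread]\label{lem:spread}
Let $\psi$ be a bump and $F(x)=\sum_{i\le n:\,Y_i=j}\psi(x-X_i)$. Let $\cE$ be sparse; it may depend on the labels and on the points of the other class. Then for each $\varepsilon>0$, w.o.p.
\[
P_j\{x:(\lfloor F(x)\rfloor,x)\in S\}\le\varepsilon\quad\text{for all }S\in\cE .
\]
The probability bound is uniform in $\psi$ and $\cE$.
\end{lemma}

\begin{proof}
Condition on the labels and on the other class. W.o.p.\ $n_j\ge\pi_jn/2$, so assume this. Fix $m$ and $0<\gamma<1-ad$. Call $(x_1,\dots,x_m)$ \textit{typical} if its points are at least $2\omega_n$ apart and the ball of radius $\beta n^{-a}$ around each has $P_j$-measure at least $n^{\gamma-1}$. By Lebesgue's differentiation theorem, the $P_j^m$-measure of the typical tuples tends to one.

Take a typical tuple and independent $U,U'\sim P_j$. Put $V=(\psi(x_l-U))_{l\le m}$ and define $V'$ likewise. Let $t\in\IR^m$ have maximum norm $\|t\|=|t_l|\le1/m$. With probability at least $n^{\gamma-1}/2$, the point $U$ lies in the ball around $x_l$ while $U'$ is at least $\omega_n$ away from all of $x_1,\dots,x_m$. In that case
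\[
2\ge|t^T(V-V')|\ge(\beta-2m\omega_n)\|t\|\ge\beta\|t\|/2 .
\]
So the characteristic function $\chi$ of $V$ satisfies
\[
|\chi(t)|^2=E\cos\bigl(t^T(V-V')\bigr)\le1-cn^{\gamma-1}\|t\|^2 .
\]
We now argue as in Esseen (1966). The function $\prod_l\bigl(\frac{2m}{u_l}\sin\frac{u_l}{2m}\bigr)^2$ is nonnegative, is bounded away from zero on $[0,1]^m$, and is the characteristic function of a bounded density on $\{\|t\|\le1/m\}$. Taking its expectation at $u_l=F(x_l)-s_l$ gives, for any $s\in\mathbb Z^m$,
\[
P\bigl(\lfloor F(x_l)\rfloor=s_l\text{ for all }l\bigr)\le C\int_{\|t\|\le1/m}|\chi(t)|^{n_j}dt\le Cn^{-\gamma m/2}.
\]

Say that a tuple is \textit{hit} if one $S\in\cE$ contains all pairs $(\lfloor F(x_l)\rfloor,x_l)$. By sparseness, a typical tuple is hit with probability $O(n^{v-\gamma m/2})$. If the asserted bound fails for some $S$, the typical tuples that are hit have $P_j^m$-measure at least $\varepsilon^m/2$. By Fubini's theorem and Markov's inequality this has probability $O(n^{v-\gamma m/2})$, and $m$ is arbitrary. (In both applications below, being hit is a Borel condition.)
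\end{proof}

\begin{corollary}\label{cor:disc}
In the Gaussian setting, a.s.\ there are sets $G_n\subset W_n$ with $\mu(G_n)\to1$ and
\[
\mu\{x\in G_n:|\hat\phi(x)-z|\le s\}\le n^C\sqrt s\qquad\text{for all }z\in\IR^2,\ s>0 .
\]
\end{corollary}

\begin{proof}
For $H\in\cH_n'$ let $\psi=\partial^2K_H/\partial^2K_H(0)$. Then $\psi(u)=(1-(e^Ty)^2)\exp(-|y|^2/2)$, where $y=H^{-1/2}u$ and $e$ is a unit vector. So $\psi$ is a bump, with $\beta=1/2$ and an $\omega_n$ depending only on $b_n$. Also $|\partial^2K_H(0)|\ge2$. Lemma \ref{lem:spread} for the set $\{-1,0\}\times\IR^d$, together with \eqref{eq:grid}, gives $P_j\{|\partial^2\hat\phi_j|<1/n\}\to0$ a.s. Hence $\mu(G_n)\to1$ for
\[
G_n=\{x\in W_n:\ f(x)\le n,\ \max\nolimits_j|\partial^2\hat\phi_j(x)|\ge1/n\}.
\]
Third derivatives are bounded by $n^C$. Therefore each line in $W_n$ parallel to the first axis splits into $n^C$ segments such that, on any segment meeting $G_n$, one $j$ has $|\partial^2\hat\phi_j|\ge1/(2n)$ throughout.

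Suppose that $|\hat\phi_j-z_j|\le s$ on a subset of such a segment of length $\ell>0$. This subset contains three points at least $\ell/3$ apart. The second divided difference at these points has modulus at least $1/(4n)$ and at most $18s/\ell^2$, so $\ell\le\sqrt{72ns}$. Sum over the segments, integrate over the lines, and use $f\le n$.
\end{proof}

\section{Bayes consistency}\label{sec:cons}

For a fixed transformation we follow Devroye et al.\ (1994), who replace the $k$ neighbors by the points in a ball of probability $k/n$. The resulting bound is exponential in $n$, so it survives a union over $\cT_n$.

\begin{theorem}[\kNN]\label{thm:knn}
In the Gaussian setting, let the pot-pot plot be separated by the $k_n$-nearest neighbor rule, where $k_n\to\infty$ and $k_n/n\to0$ a.s. Then the classifier $g_n$ is strongly Bayes consistent, however ties are broken.
\end{theorem}

\begin{proof}
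\textit{Step 1: A fixed map.} Let $T\in\cT_n$ and $1\le k<n$. For each $x$, the function $|T(\cdot)-T(x)|^2$ is real analytic. It vanishes at $x$ and has a positive limit at infinity, so its level sets are null. Hence there is a smallest radius $\rho(x)\le n$ for which the open disc $D(x)$ around $T(x)$ satisfies $P(T(X)\in D(x))=k/n$. The \textit{rim} $R(x)$ consists of the points of $D(x)$ at distance at least $\rho(x)-4\tau$ from the center.

The cone argument of Stone (1977) yields
\begin{equation}\label{eq:stone}
\mu\{x:z\in D(x)\}\le6k/n\qquad\text{for every }z\in\IR^2 .
\end{equation}
Indeed, cover the plane by six closed sectors of angle $\pi/3$ with apex $z$. If $T(x)$ lies in a sector and $z\in D(x)$, then $D(x)$ contains the part of that sector within distance $|T(x)-z|$ of $z$. These parts are nested, and each contains $T(X)$ with probability at most $k/n$. The same then holds for their union, which proves \eqref{eq:stone}.

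Given $n$ labelled points in the plane, let $kN_j(x)$ count those of class $j$ in $D(x)$, and let $kN_0(x)$ count those in $R(x)$. Put
\[
\Gamma=|N_1-p_1|+|N_2-p_2|+N_0,\qquad J=\int\Gamma\,d\mu .
\]
By \eqref{eq:stone}, replacing one labelled point changes $J$ by at most $24/n$. Let $J(T,k)$ be the value for the points $(T(X_i),Y_i)$, and $\bar J(T,k)$ its expectation. By \eqref{eq:mcd}, $J(T,k)>\bar J(T,k)+t$ has probability at most $e^{-nt^2/288}$. There are only $e^{o(n)}$ pairs $(T,k)$, so a.s.
\begin{equation}\label{eq:union}
J(T,k)\le\bar J(T,k)+o(1)\quad\text{uniformly in }T\in\cT_n\text{ and }k<n .
\end{equation}

\textit{Step 2: The estimated map.} By the strong law of large numbers, a.s.\ only $o(n)$ training points lie outside $W_n$. Fix an outcome for which this and all preceding almost sure statements hold. Put $k=k_n$, and choose $T\in\cT_n$ within $\tau$ of $\hat\phi$ on $W_n$. Form $\Gamma$ and $J$ from the points $z_i=T(X_i)$ if $X_i\in W_n$ and $z_i=\hat\phi(X_i)$ otherwise, with labels $Y_i$. Then $|z_i-\hat\phi(X_i)|\le\tau$ for all $i$, and $J\le J(T,k)+o(1)$.

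For $x\in W_n$ let $I$ be the index set of its $k$ nearest neighbors on the plot, and put
\[
I'=\{i:|\hat\phi(X_i)-\hat\phi(x)|<\rho(x)-2\tau\},\qquad I''=\{i:z_i\in D(x)\}.
\]
Then $I'\subset I''$ and $|I''\setminus I'|\le kN_0(x)$. One of the sets $I,I'$ contains the other. Hence $I$ and $I''$ differ in at most $k(|N_1+N_2-1|+2N_0)$ indices, and the share $\hat p_1(x)$ of class 1 in $I$ satisfies $|\hat p_1(x)-p_1(x)|\le2\Gamma(x)$. Now \eqref{eq:excess} and \eqref{eq:union} give
\[
L(g_n)-L^*\le2\int|\hat p_1-p_1|\,d\mu\le4\bar J(T,k)+o(1).
\]
It remains to show that $\bar J(T,k)\to0$. From here on $T$, $k$ and $G=G_n$ are fixed sequences, and $T\to\phi$ in $\mu$-measure by Lemma \ref{lem:conv}.

\textit{Step 3: The expectation.} Given $X$, draw $X'$ from $\mu$ conditioned on $T(X')\in D(X)$. By \eqref{eq:stone} the distribution of $X'$ is at most $6\mu$. For an independent sample mapped by $T$, the variable $N_j(x)$, $j=1,2$, has mean $E(p_j(X')\mid X=x)$ and variance at most $1/k$. Thus
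\begin{equation}\label{eq:mean}
\bar J(T,k)\le2k^{-1/2}+2E|p_1(X')-p_1(X)|+P\bigl(T(X')\in R(X)\bigr).
\end{equation}

Divide a large square into finitely many cells of diameter less than $\varepsilon$. A cell that contains some $T(x)$ with $\rho(x)\ge\varepsilon$ lies in $D(x)$, so it has probability at most $k/n\to0$. As the sequence $T(X)$ is tight, $\rho(X)\to0$ in probability. Both $T(X)-\phi(X)$ and $T(X')-\phi(X')$ also tend to zero in probability, and therefore so does
\[
|p_1(X')-p_1(X)|\le|\phi(X')-\phi(X)|/f(X).
\]
The middle term of \eqref{eq:mean} thus vanishes in the limit.

\textit{Step 4: The rims.} Let $\nu$ be the image under $T$ of the restriction of $\mu$ to $G$. By Corollary \ref{cor:disc}, a disc of radius $s\ge\tau$ has $\nu$-measure at most $n^C\sqrt s$. The last term of \eqref{eq:mean} is at most $7(1-\mu(G))+n\Delta$, where $\Delta=\int_G\nu(R(x))\,\mu(dx)$. By Fubini's theorem and the Cauchy--Schwarz inequality,
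\[
\Delta^2\le\int_G\int_G\nu\bigl(R(x)\cap R(x')\bigr)\,\mu(dx)\,\mu(dx').
\]
Pairs with $|T(x)-T(x')|\le\sqrt\tau$ contribute at most $n^C\tau^{1/4}$.

For the other pairs we use, as Erd\H os (1946) did for unit distances, that two circles meet at most twice. Choose Cartesian coordinates $(\xi,\zeta)$ in which the centers are $(0,0)$ and $(s,0)$, with $s>\sqrt\tau$. On $R(x)\cap R(x')$, each of $\xi^2+\zeta^2$ and $(\xi-s)^2+\zeta^2$ varies by at most $8n\tau$. Subtracting shows that $\xi$ varies by at most $8n\sqrt\tau$. Then $\zeta^2$ varies by $O(n^2\sqrt\tau)$, and $|\zeta|$ by $O(n\tau^{1/4})$. So the intersection lies in two discs of radius $O(n\tau^{1/4})$. Altogether $\Delta^2\le n^C\tau^{1/8}$, and $n\Delta\to0$.
\end{proof}

Earlier results on \kNN{} with an estimated distance avoid the dependence handled in Step 1. Biau et al.\ (2012) construct the distance without the labels. Hatko (2015) takes it independent of the sample or selects it on a split sample.

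We turn to the $\alpha$-procedure. It returns a polynomial $Q$ on the plot, of degree at most a fixed $r$, and classifies by the sign of $Q$. Points with $Q=0$ go to a fixed class, and the \textit{empirical risk} is the fraction of training points misclassified. The first step minimizes this risk over a family that includes the diagonal, and later steps do not increase it (Lange et al., 2014). We use only that the final empirical risk is at most that of the diagonal.

Two standard facts are needed. First, a class of sets of Vapnik--Chervonenkis (VC) dimension $v$ cuts at most $(N+1)^v$ subsets from $N$ points. For $N$ i.i.d.\ points, the relative frequencies of all its sets are within $\varepsilon$ of their probabilities, except with probability at most $8(N+1)^ve^{-N\varepsilon^2/32}$ (Devroye et al., 1996, Chapters 12 and 13). Second, consider a fixed formula built from polynomial inequalities, logical connectives and real quantifiers. The sets it defines as its real parameters vary have finite VC dimension (Stengle and Yukich, 1989; Laskowski, 1992). The deletion of blocks in the next proof is in the spirit of Devroye and Wagner (1979).

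\begin{theorem}[$\alpha$-procedure]\label{thm:alpha}
In the grid setting, separation of the pot-pot plot by the $\alpha$-procedure is strongly Bayes consistent.
\end{theorem}

\begin{proof}
Let $A$ range over the sets $\{Q>0\}$ and $\{Q\ge0\}$ with $\deg Q\le r$. We show that a.s., for $j=1,2$,
\begin{equation}\label{eq:ulln}
\sup_A\Bigl|\frac1{n_j}\#\{i\le n:Y_i=j,\ \hat\phi(X_i)\in A\}-P_j\{\hat\phi\in A\}\Bigr|\to0 .
\end{equation}
The risk of the $\alpha$-classifier then exceeds that of the diagonal by at most $o(1)$. The latter tends to $L^*$ by Lemma \ref{lem:conv} and \eqref{eq:excess}.

Take $j=1$, fix $H_1,H_2\in\cH_n'$, and condition on the labels and on class 2. Rescale the first axis of the plot so that $\hat\phi_1$ becomes the sum $F$ of Lemma \ref{lem:spread} for the bump $\psi(u)=K(H_1^{-1/2}u)/\sup K$. This leaves the class of sets $A$ unchanged. Write $\Phi=(F,\hat\phi_2)$.

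Let $w=\lceil\log^2n\rceil$ and $A^w=A+[-w,w]\times\{0\}$. Divide the indices of class 1 into blocks of size between $w/2$ and $w$. Deleting a block $I$ from $F$ gives a map $\Phi_I$ that is independent of the points in $I$. It differs from $\Phi$ only in the first coordinate, and by at most $w$. The sets $A^w$ have bounded VC dimension. So w.o.p., for all $I$ and $A$,
\begin{align*}
\frac{\#\{i\in I:\Phi(X_i)\in A\}}{|I|}&\le\frac{\#\{i\in I:\Phi_I(X_i)\in A^w\}}{|I|}\\
&\le P_1\{\Phi_I\in A^w\}+\varepsilon\ \le\ P_1\{\Phi\in A^{2w}\}+\varepsilon .
\end{align*}

Let $S_Q$ be the set of pairs $(s,x)\in\mathbb Z\times\IR^d$ for which $Q(\cdot,\hat\phi_2(x))$ is a nonzero polynomial with a real root within $2w+1$ of $s$. If $\Phi(x)\in A^{2w}\setminus A$, then $(\lfloor F(x)\rfloor,x)\in S_Q$. The sets $S_Q$ have VC dimension at most some $v$ that depends only on $r$. Given $x_1,\dots,x_m$, they therefore cut $O(n^v)$ subsets from the pairs $(s,x_l)$ with $|s|\le n$, and each subset has at most $r(4w+3)$ pairs for each $l$. This allows $O(n^{v+1})$ vectors, so the family is sparse.

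By Lemma \ref{lem:spread}, w.o.p.\ $P_1\{\Phi\in A^{2w}\setminus A\}\le\varepsilon$ for all $A$. Averaging over the blocks bounds the difference in \eqref{eq:ulln} from above by $2\varepsilon$. Passing to complements bounds it from below by $-2\varepsilon$. A union bound over the grid completes the proof.
\end{proof}

\section{The choice of the kernel}\label{sec:kernel}

Theorem 5.1 of Pokotylo and Mosler admits every continuous regular kernel. This is too wide a class, since the position of a training point on the plot can reveal its label.

\begin{theorem}[Counterexample]\label{thm:counter}
Let $X$ be uniform on $[0,1]$ and independent of $Y$, with $P(Y=1)=2/3$. Let $h=n^{-9/10}$, $H_1=H_2=h^2$ and $k=\lceil\log n\rceil$. There is a continuous, even, unimodal kernel with compact support for which the \kNN{} pot-pot classifier satisfies $\limsup_nEL(g_n)\ge L^*+0.02$.
\end{theorem}

Such a kernel is regular, and $h$ is of the form \eqref{eq:window}. As risks are bounded, strong consistency fails.

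\medskip
\begin{proof}
Let $\mathcal K$ be the space of continuous even functions that are nonincreasing on $[0,\infty)$ and vanish outside $[-1,1]$. It is complete in the uniform metric. Normalizing a kernel does not affect the classifier, and $EL(g_n)=L^*+P(g_n(X)=2)/3$. By Baire's theorem it suffices to show that every ball in $\mathcal K$ contains, for arbitrarily large $n$, a smaller ball on which $P(g_n(X)=2)\ge0.07$.

Let $K_0$ be the center of the given ball. Take a large integer $q$ and an irrational $\theta\in(0,1/q)$, put $\lambda=nh=n^{1/10}$, and first use the step function
\[
K^*=\lceil qK_0\rceil/q+\theta\,1_{[-1/\lambda,1/\lambda]} .
\]
For large $n$ it is constant on $[-1/\lambda,1/\lambda]$. We have $\lambda\hat\phi_j(x)=s_j/q+\theta M_j(x)$, where $s_j$ is an integer and $M_j(x)$ counts the points of class $j$ within $1/n$ of $x$. So the \textit{site} $\hat\phi(x)$ of $x$ determines $M_1(x)$.

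Let $B_i$ be the event that $X_i$ is the only training point within $1/n$ of $X$ and that $Y_i=2$. Then $P(\bigcup_iB_i)\to\frac23e^{-2}>0.09$. On $B_i$ we have $M_1(X)=0$. A point of class 1 counts itself in $M_1$, so all training points at the site of $X$ are of class 2.

We show that there are usually at least $k$ of them. Let $\Omega$ be the event that no interval of length $4h$ contains more than $6\lambda$ of the points $X,X_1,\dots,X_n$. Binomial tail bounds for $O(1/h)$ intervals of length $5h$ give $P(\Omega)\to1$. Call an index $i$ \textit{rare} if at most $k+6\lambda$ training points occupy the site of $X_i$. On $\Omega$ the integers $s_j$ and $M_j$ are $O(\lambda)$, so there are $O(\lambda^4)$ sites and $O(\lambda^5)$ rare indices.

Suppose that $B_i\cap\Omega$ occurs and that fewer than $k$ training points occupy the site of $X$. Exchange $X$ and $X_i$, keeping the labels. This preserves the joint distribution and the event $\Omega$. The $i$-th point now has the former site of $X$, and only points within $2h$ of it change their sites. So $i$ has become rare. The probability of the supposed event, summed over $i$, is therefore at most
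\[
\sum_iP\bigl(\Omega,\ i\text{ rare},\ |X-X_i|\le1/n\bigr)=O(\lambda^5/n)\to0,
\]
because $X$ is independent of the training data. Hence for large $n$, with probability above $0.08$, the site of $X$ holds at least $k$ training points, all of class 2.

Fix such an $n$ and replace each jump of $K^*$ by a steep linear ramp on its inner side. This gives a member of $\mathcal K$ within $3/q$ of $K_0$. If the ramps are narrow enough, the sites of $X,X_1,\dots,X_n$ are unchanged with probability at least $0.99$. Finally, $K^*$ produces finitely many sites, which are a positive distance apart. So for all kernels close enough to the ramped one, with probability at least $0.07$ the $k$ nearest neighbors of $X$ on the plot are all of class 2.
\end{proof}

\section{Conclusion}\label{sec:concl}

The training data enter a pot-pot classifier twice. With the Gaussian kernel this does no harm to \kNN: the transformation is described by $o(n)$ bits, accurately enough to determine nearly all neighbors. With a kernel that is merely continuous and regular it can destroy consistency. Polynomial separators of bounded degree remain consistent for every regular kernel.

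Three cases are not settled here. The first is \kNN{} with other particular kernels, such as the Epanechnikov kernel. The second is that of bandwidths below the range \eqref{eq:window}, for which $nh^d$ tends to infinity more slowly than every power of $n$. The third is the $\alpha$-procedure with a bandwidth matrix chosen from a continuum.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Biau, G., Devroye, L., Dujmovi\'c, V. and Krzy\.zak, A. (2012). An affine invariant $k$-nearest neighbor regression estimate. \textit{J. Multivariate Anal.} 112, 24--34.

Devroye, L., Gy\"orfi, L., Krzy\.zak, A. and Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. \textit{Ann. Statist.} 22, 1371--1385.

Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \textit{A Probabilistic Theory of Pattern Recognition}. Springer, New York.

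Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. \textit{IEEE Trans. Inform. Theory} 25, 601--604.

Erd\H os, P. (1946). On sets of distances of $n$ points. \textit{Amer. Math. Monthly} 53, 248--250.

Esseen, C. G. (1966). On the Kolmogorov--Rogozin inequality for the concentration function. \textit{Z. Wahrsch. Verw. Gebiete} 5, 210--216.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \textit{Ann. Statist.} 29, 1233--1263.

Hatko, S. (2015). \textit{$k$-Nearest Neighbour Classification of Datasets with a Family of Distances}. M.Sc.\ thesis, University of Ottawa. arXiv:1512.00001.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \textit{Uspekhi Mat. Nauk} 14(2), 3--86.

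Lange, T., Mosler, K. and Mozharovskyi, P. (2014). Fast nonparametric classification based on data depth. \textit{Statist. Papers} 55, 49--69.

Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \textit{J. London Math. Soc.} 45, 377--384.

McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}, 148--188. Cambridge University Press.

Pokotylo, O. and Mosler, K. (2019). Classification with the pot-pot plot. \textit{Statist. Papers} 60(3). Statements and theorem numbers refer to arXiv:1608.02861 (2016).

Stengle, G. and Yukich, J. E. (1989). Some new Vapnik--Chervonenkis classes. \textit{Ann. Statist.} 17, 1441--1446.

Stone, C. J. (1977). Consistent nonparametric regression. \textit{Ann. Statist.} 5, 595--620.

\endgroup
\end{document}
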